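# Cooling by counting: the most frequent output of stochastic cellular automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground states of an Ising Hamiltonian are usually approached by lowering the temperature. Handa, Kamakura, Kamijima and Sakai proposed instead to fix the temperature, run stochastic cellular automata (SCA) $N$ times and return the most frequent configuration. We ask what this procedure returns when $N$ is too small for the law of large numbers. We show that it cools after all, and in integer steps: over exponentially wide ranges of $N$, its output follows an integer power of the equilibrium distribution. We also locate the threshold, with its leading constant, at which the output becomes a highest peak. For $N$ consecutive states of a single run we find a different staircase. One of its steps is the Gibbs distribution, even when the SCA equilibrium is far from Gibbs.

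## 1 Introduction

When a randomized search is cheap to repeat, it is tempting to repeat it many times and trust the answer that comes up most often. This sounds especially reasonable for a problem encoded in an Ising Hamiltonian $H$, whose optimal solutions are the most likely configurations under the Gibbs distribution $\pi^{\rm G}_\beta\propto e^{-\beta H}$.

This idea closes the paper of Handa, Kamakura, Kamijima and Sakai [11] on SCA, the parallel dynamics of [7]. They prove that, at high temperature, SCA can flip more spins than the Glauber dynamics while its equilibrium $\pi^{\rm SCA}_{\beta,q}$ nearly preserves the order of the energy levels. Since cooling would leave this regime, they suggest fixing $\beta$, making $N$ independent runs and returning the highest peak of the histogram. We call this configuration the *winner*. They leave open how large $N$ must be. The later papers [9, 10] concern mixing times and cooling schedules.

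We start from a question that does not seem to have been asked: *what is the law of the winner while $N$ is still too small for it to be a ground state?*

Two lines of earlier work are relevant. The first is the birthday problem. The waiting time for a coincidence under a non-uniform law $\mu$ is studied in [5, 12], and [15] bounds the largest count in terms of the $\ell^k$ norms of $\mu$. For equal probabilities, concentration of the largest count on two values is classical [1, 13]. It is also elementary that $k$ samples conditioned to coincide have law proportional to $\mu^k$; this is used in [17] to lower the temperature of a sampler. We describe the winner in total variation, with explicit errors that hold for every $\mu$ and $k$.

The second is the selection of the most probable outcome [4]. The results that we know treat the worst $\mu$ with a given gap [4], give the error exponent for fixed $\mu$ (see [2]), or allow a loss logarithmic in the number of outcomes [16]. Here there are $2^{|V|}$ outcomes. We give a threshold that depends on the whole of $\mu$ and has the correct leading constant.

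In Section 2, we define the dynamics and the winner. In Section 3, we find the law of the winner of independent runs. In Section 4, we find the number of runs at which it becomes a highest peak. In Section 5, we replace the independent runs by one long run. In Section 6, we collect the consequences for large systems, which read informally as follows.

**Theorem 1.1.** *For large systems, under the hypotheses of Theorem 6.1:*

- *There are exponentially separated numbers $N_2,N_3,\dots$ such that, for $N_k\ll N\ll N_{k+1}$, the winner of $N$ independent runs has asymptotically the law proportional to $(\pi^{\rm SCA}_{\beta,q})^k$. For Gibbs samples, the law is $\pi^{\rm G}_{k\beta}$.*
- *The probability that the winner is a highest peak jumps from 0 to 1 at an explicit value of $N$. No rule that only compares samples for equality succeeds earlier.*
- *For an exponentially wide range of lengths, the winner of a single SCA run has asymptotically the law $\pi^{\rm G}_\beta$, with the pinning parameter $q$ kept bounded.*

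## 2 Definition

Let $V$ be a set of $n$ vertices and $\Omega=\{\pm1\}^V$. Given symmetric couplings $J_{x,y}$ with $J_{x,x}=0$ and fields $h_x$, let

$$\tilde H(\sigma,\tau)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\tau_y-\frac12\sum_xh_x(\sigma_x+\tau_x),\qquad H(\sigma)=\tilde H(\sigma,\sigma).$$

As in [11], we write

$$\tilde h_x(\sigma)=\sum_yJ_{x,y}\sigma_y+h_x,\qquad \bar K=\max_{x,\sigma}|\tilde h_x(\sigma)|,\qquad R_H=\max H-\min H,$$

and $\sigma^I$ denotes $\sigma$ with the spins in $I\subset V$ flipped. For $\beta,q\ge0$, the SCA kernel $P$ and its reversible equilibrium are determined by

$$\pi^{\rm SCA}_{\beta,q}(\sigma)P(\sigma,\tau)\propto\exp\Big(-\beta\tilde H(\sigma,\tau)+q\sum_x\sigma_x\tau_x\Big).\tag{2.1}$$

With $\delta=e^{-2q}$ and $\phi_x(\sigma)=e^{-\beta\tilde h_x(\sigma)\sigma_x}$, this gives

$$P(\sigma,\sigma^I)=S(\sigma)\prod_{x\in I}\delta\phi_x(\sigma),\qquad S(\sigma)=P(\sigma,\sigma)=\prod_{x\in V}\frac1{1+\delta\phi_x(\sigma)}.\tag{2.2}$$

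**Definition 2.1.** Given $X_1,\dots,X_N\in\Omega$, let $C_\sigma=\#\{i:X_i=\sigma\}$. To break ties, let $Y_\sigma=C_\sigma+U_\sigma$, where the $U_\sigma$ are independent uniform variables on $(0,1)$, independent of the $X_i$. The *winner* $\hat\sigma_N$ is the maximizer of $Y_\sigma$. We write $\mathcal L(\hat\sigma_N)$ for its law and $M_N$ for its count.

In Sections 3 and 4, the $X_i$ are independent with a strictly positive law $\mu$. It may be $\pi^{\rm G}_\beta$, $\pi^{\rm SCA}_{\beta,q}$, or the law of SCA after finitely many updates. We list its values, with multiplicity, as $\mu_1\ge\mu_2\ge\cdots$, and fix a highest peak $\sigma^*$. We define probability measures

$$\mu^{(k)}(\sigma)\propto\mu(\sigma)^k,\qquad\mu^{(k,N)}(\sigma)\propto\mu(\sigma)^ke^{-N\mu(\sigma)},$$

and numbers

$$\lambda=N\mu_1,\qquad N_k=\Big(\frac{k!}{\sum_\sigma\mu(\sigma)^k}\Big)^{1/k},\qquad a_k=\Big(\frac N{N_k}\Big)^k=\sum_\sigma\frac{(N\mu(\sigma))^k}{k!}.$$

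Thus $\lambda$ is the expected count of $\sigma^*$, and

$$a_1=N,\qquad a_{k+1}\le\frac{\lambda a_k}{k+1}.\tag{2.3}$$

## 3 A sufficient condition for cooling

The first part of the next proposition describes the winner while it is unlikely to equal $\sigma^*$. The second part is explicit, and applies while $\sigma^*$ is unlikely to have been sampled at all.

**Proposition 3.1.** *Let $N\ge1$ and $\vartheta=(2\lambda+1+\log N)/\sqrt N$. Then*

$$\big\|\mathcal L(\hat\sigma_N)-\mathbb E[\mu^{(M_N,N)}]\big\|_{\rm TV}\le\mathbb P(\hat\sigma_N=\sigma^*)+3\vartheta.\tag{3.1}$$

*Moreover, for every $k\ge1$,*

$$\Big\|\mathcal L(\hat\sigma_N)-\Big(e^{-a_{k+1}}\mu^{(k)}+(1-e^{-a_{k+1}})\mu^{(k+1)}\Big)\Big\|_{\rm TV}\le3\lambda+\vartheta+e^{-a_k}+a_{k+2}.\tag{3.2}$$

*If $\lambda<1$, there is a $k$ for which $e^{-a_k}+a_{k+2}\le e^{-N}+\lambda\log(e/\lambda)$.*

**Remark 3.2.**

(i) Whenever $1\ll N\ll1/\mu_1$, the law of the winner is therefore close to a mixture of two consecutive integer powers of $\mu$. No other assumption on $\mu$ is needed.

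(ii) If $\mu=\pi^{\rm G}_\beta$, with partition function $Z_\beta$, then $\mu^{(k)}=\pi^{\rm G}_{k\beta}$ and $N_k=Z_\beta\,(k!/Z_{k\beta})^{1/k}$.

*Proof of Proposition 3.1.* First we replace $N$ by an independent Poisson variable $N'$ of mean $N$, using one infinite sample and one family $(U_\sigma)$.

Let $m<m'$. If none of $X_{m+1},\dots,X_{m'}$ equals $\hat\sigma_{m'}$, then $(\hat\sigma_m,M_m)=(\hat\sigma_{m'},M_{m'})$. By exchangeability, the two pairs thus differ with probability at most $(m'-m)\mathbb E[M_{m'}]/m'$. Counting the occurrences of $\hat\sigma_{m'}$ among the first $m$ samples also shows that $\mathbb E[M_m]/m$ is non-increasing. Furthermore,

$$\mathbb E[e^{M_N}]\le1+\sum_\sigma\big(e^{(e-1)N\mu(\sigma)}-1\big)\le eNe^{2\lambda}.$$

Since $\mathbb E|N'-N|\le\sqrt N$, we obtain

$$\mathbb P\big((\hat\sigma_N,M_N)\ne(\hat\sigma_{N'},M_{N'})\big)\le\frac{\mathbb E[M_N]}{\sqrt N}\le\vartheta.\tag{3.3}$$

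Now we work with $N'$ samples, and write $M=M_{N'}$ and $Y=\max_\sigma Y_\sigma$. The counts are independent Poisson variables with means $\lambda_\sigma=N\mu(\sigma)$. At $y\in(m,m+1)$, the variable $Y_\sigma$ has density $f_\sigma(y)=e^{-\lambda_\sigma}\lambda_\sigma^m/m!$. Its distribution function $F_\sigma$ satisfies $F_{\sigma^*}\le F_\sigma\le1$.

The pair $(\hat\sigma_{N'},Y)$ has density $f_\sigma(y)\prod_{\tau\ne\sigma}F_\tau(y)$. Hence the law $Q_y$ of the winner given $Y=y$ is

$$Q_y(\sigma)\propto\frac{\mu(\sigma)^me^{-\lambda_\sigma}}{F_\sigma(y)},\qquad m=\lfloor y\rfloor.\tag{3.4}$$

It follows that $Q_y\ge F_{\sigma^*}(y)\mu^{(m,N)}$, so these two probability measures are within $1-F_{\sigma^*}(y)$ in total variation. If $Y'$ is an independent copy of $Y_{\sigma^*}$, then

$$\mathbb E[1-F_{\sigma^*}(Y)]=\mathbb P(Y'>Y)\le\mathbb P\Big(Y'>\max_{\sigma\ne\sigma^*}Y_\sigma\Big)=\mathbb P(\hat\sigma_{N'}=\sigma^*).$$

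Three applications of (3.3) now give (3.1).

To prove (3.2), we may assume $\lambda<1$. If $m\ge1$, then $e^{-\lambda_\sigma}\le F_\sigma(y)\le1$. Therefore (3.4) gives $Q_y\ge e^{-\lambda}\mu^{(m)}$, and

$$\|Q_y-\mu^{(m)}\|_{\rm TV}\le\lambda.\tag{3.5}$$

It remains to find the law of $M$. For $m\ge1$,

$$(1-\lambda)\frac{\lambda_\sigma^m}{m!}\le\mathbb P(C_\sigma\ge m)\le\frac{\lambda_\sigma^m}{m!}\le\lambda.$$

By independence and $e^{-x/(1-x)}\le1-x\le e^{-x}$, we get

$$e^{-a_m/(1-\lambda)}\le\mathbb P(M<m)\le e^{-(1-\lambda)a_m}.$$

As $x^{1-\lambda}-x\le\lambda$ on $[0,1]$, this implies $|\mathbb P(M<m)-e^{-a_m}|\le\lambda$.

Consider the law with mass $e^{-a_{k+1}}$ at $k$ and the rest at $k+1$. Its total variation distance from the law of $M$ is at most

$$\mathbb P(M<k)+\mathbb P(M\ge k+2)+|\mathbb P(M\le k)-e^{-a_{k+1}}|\le e^{-a_k}+a_{k+2}+2\lambda.$$

Together with (3.3) and (3.5), this proves (3.2).

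Finally, let $k\ge1$ be the smallest integer with $a_{k+1}\le\log(1/\lambda)$. By (2.3), $a_{k+2}\le\lambda\log(1/\lambda)$. Either $k=1$ and $a_k=N$, or $e^{-a_k}<\lambda$. ∎

Next we check that, for Ising models, the range $N\ll1/\mu_1$ contains many wide steps.

**Proposition 3.3.** *Let $\mu$ be $\pi^{\rm G}_\beta$ or $\pi^{\rm SCA}_{\beta,q}$, with any $q$, and let $b=\beta\min\{2\bar K,\,5R_H/n\}$. For every $k\ge1$,*

$$N_k\mu_1\le k\,(1+e^{-kb})^{-n/k},\qquad\frac{N_{k+1}}{N_k}\ge(1+e^{-kb})^{n/(k(k+1))}.\tag{3.6}$$

*Proof.* Let $\Delta_I=\tilde H(\sigma^I,\tau^I)-\tilde H(\sigma,\tau)$. Flipping both configurations on $I$ leaves the pinning term unchanged, so (2.1) gives, for SCA,

$$\frac{\mu(\sigma^I)}{\mu(\sigma)}=\sum_\tau P(\sigma,\tau)e^{-\beta\Delta_I}.\tag{3.7}$$

For Gibbs, the same holds with $P$ replaced by the identity.

Let $I$ contain each vertex independently with probability $p$. We claim that $\beta\,\mathbb E[\Delta_I]\le bpn$ for all $\sigma,\tau$. On the one hand, $\Delta_{\{x\}}=\sigma_x\tilde h_x(\tau)+\tau_x\tilde h_x(\sigma)$, so $|\Delta_I|\le2\bar K|I|$. On the other hand, splitting $\tilde H$ into its coupling part $\tilde H_J$ and its field part $\tilde H_h$, we have

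$$\mathbb E[\Delta_I]=-4p(1-p)\tilde H_J(\sigma,\tau)-2p\tilde H_h(\sigma,\tau).$$

The polynomial $H_J(u)=-\frac12\sum J_{x,y}u_xu_y$ is multilinear and equals $\frac12(H(u)+H(-u))$ on $\Omega$. It therefore takes values in $[\min H,\max H]$ on $[-1,1]^V$. Since

$$\tilde H_J(\sigma,\tau)=H_J\Big(\frac{\sigma+\tau}2\Big)-H_J\Big(\frac{\sigma-\tau}2\Big),$$

we get $|\tilde H_J|\le R_H$. Also $|\tilde H_h|\le\sum_x|h_x|\le R_H/2$. Thus $\mathbb E[\Delta_I]\le5pR_H$, and the claim follows.

Applying Jensen's inequality to the law of $I$ and then to (3.7), we obtain

$$\log\frac1{\mu^{(k)}(\sigma)}=\log\sum_I\Big(\frac{\mu(\sigma^I)}{\mu(\sigma)}\Big)^k\ge n\big(-p\log p-(1-p)\log(1-p)-kbp\big).$$

At $p=1/(1+e^{kb})$, the right side is $n\log(1+e^{-kb})$. As $N_k\mu_1=(k!\,\mu^{(k)}(\sigma^*))^{1/k}$, this proves the first inequality. The second follows from (2.3), which holds for real $N$ and at $N=N_k$ reads $(N_k/N_{k+1})^{k+1}\le N_k\mu_1/(k+1)$. ∎

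## 4 A sharp condition for finding a highest peak

Suppose that $\mu$ is not uniform and has exactly $g$ highest peaks. Let

$$r_j=\frac{\mu_j}{\mu_1},\qquad\gamma=1-r_{g+1},\qquad\psi(r)=r-1-\log r,\qquad\Lambda=\max_{j>g}\frac{\log j}{\psi(r_j)}.\tag{4.1}$$

A randomized rule $\Omega^N\to\Omega$ is called *impartial* if, in law, it commutes with every permutation of $\Omega$. Such a rule sees only which samples coincide. Returning the winner is impartial.

**Proposition 4.1.** *For every such $\mu$ and every $t\ge1$:*

(i) *If $\sqrt{N\mu_1}\ge\sqrt\Lambda+3t/\gamma$, the winner is a highest peak with probability at least $1-4e^{-t^2/2}$.*

(ii) *If $\sqrt{N\mu_1}\le\sqrt\Lambda-3t/\gamma$, any impartial rule returns a highest peak with probability at most $4ge^{-t^2/2}$.*

**Remark 4.2.**

(i) For Poisson counts, the probability that one given competitor overtakes $\sigma^*$ decays in $\lambda$ at the rate $(1-\sqrt r)^2$, which is at most $\psi(r)/2$. A union bound with this Sanov-type rate thus overshoots the threshold by a factor of at least two. A maximum of the form (4.1) also locates the $L^2$-cutoff of a Markov chain [6], and we estimate the exponential sum below in the same spirit.

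(ii) Just below the threshold, the winner need not be Gibbs at any temperature. Take $\mu=\pi^{\rm G}_\beta$ with $J=0$, $h_x=1$ and fixed $\beta>0$, and put $r=e^{-2\beta}$. At most $(n+1)^m$ configurations have at most $m$ minus spins, and $m\mapsto\psi(r^m)$ is strictly convex. Hence $\Lambda=\log(n+1)/\psi(r)$.

Let $\lambda\sim c\log n$ with $1/(\psi(r^2)-\psi(r))<c<1/\psi(r)$. With high probability, $\hat\sigma_N\ne\sigma^*$ and $M_N\ge(1-o(1))\lambda$. Under $\mu^{(M_N,N)}$, the mass of $m\ge2$ minus spins, relative to that of one, is then at most

$$\big(n\,e^{-\lambda(\psi(r^2)-\psi(r)-o(1))}\big)^{m-1}.$$

By (3.1), the winner has *exactly one* minus spin with probability tending to 1. No $\pi^{\rm G}_{\beta'}$ gives this event a probability above $1/2$.

*Proof of Proposition 4.1.* First we recall why the winner is the best impartial rule. The argument is due to Bahadur and Goodman [3] and Eaton [8].

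The success probability of an impartial rule is unchanged if $\mu$ is replaced by $\mu\circ\alpha$, with $\alpha$ a uniform random permutation of $\Omega$. Given the samples, the probability that $\sigma$ is a highest peak of $\mu\circ\alpha$ is proportional to

$$B_\sigma=\sum_\alpha\mathbf 1_{\{\mu(\alpha\sigma)=\mu_1\}}\prod_\eta\mu(\alpha\eta)^{C_\eta}.$$

Pair $\alpha$ with its composition with the transposition of $\sigma$ and $\tau$. This writes $B_\sigma-B_\tau$ as a nonnegative combination of terms $\mu_1^{C_\sigma}\mu_j^{C_\tau}-\mu_1^{C_\tau}\mu_j^{C_\sigma}$, which are nonnegative if $C_\sigma\ge C_\tau$. So the winner is optimal.

Discarding a sample is impartial, and hence the success probability of the winner is non-decreasing in $N$. Since $N$ is a median of $N'$, it suffices to prove both bounds for $\hat\sigma_{N'}$, with 4 replaced by 2.

For real $k$, define the non-increasing function

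$$T(k)=\sum_jr_j^ke^{\lambda(1-r_j)}=\sum_j\exp\Big(-\lambda\psi(r_j)-(k-\lambda)\log\frac1{r_j}\Big).$$

Let $G$ be the set of highest peaks. By (3.4), with $m=\lfloor y\rfloor$,

$$Q_y(G^c)\le\frac{T(m)-g}g,\qquad Q_y(G)\le\frac g{F_{\sigma^*}(y)T(m)}.$$

Since $Y\ge Y_{\sigma^*}$, we have $\mathbb P(F_{\sigma^*}(Y)\le u)\le u$. We use this with $u=\sqrt{g/T(k)}$ and obtain, for every real $k$,

$$\mathbb P(\hat\sigma_{N'}\notin G)\le\mathbb P(C_{\sigma^*}<k)+T(k)-g,\tag{4.2}$$

$$\mathbb P(\hat\sigma_{N'}\in G)\le g\,\mathbb P(C_{\sigma^*}>k)+2\sqrt{g/T(k)}.\tag{4.3}$$

The inequality $\tanh x\le x$ gives $\psi(r)\ge\frac12(1-r)\log(1/r)$. Therefore, for $j>g$,

$$\log\frac1{r_j}\le\frac2\gamma\psi(r_j),\qquad\psi(r_j)\ge\frac{\gamma^2}2.\tag{4.4}$$

To prove (i), take $k=\lambda-t\sqrt\lambda$. Chernoff's bound gives $\mathbb P(C_{\sigma^*}<k)\le e^{-t^2/2}$. By hypothesis,

$$\lambda-\frac{2t\sqrt\lambda}\gamma\ge\Lambda+D,\qquad\text{where}\quad D=\frac{4t\sqrt\Lambda}\gamma+\frac{3t^2}{\gamma^2}.$$

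The number of $j>g$ with $\psi(r_j)\le x$ is at most $e^{\Lambda x}$, and it vanishes for $x<\gamma^2/2$. Hence, by (4.4),

$$T(k)-g\le\sum_{j>g}e^{-(\Lambda+D)\psi(r_j)}\le\int_{\gamma^2/2}^\infty(\Lambda+D)e^{-Dx}\,dx\le\Big(1+\frac{\gamma\sqrt\Lambda}{4t}\Big)e^{-2t\gamma\sqrt\Lambda-3t^2/2}.$$

The right side is at most $e^{-3t^2/2}$, and (4.2) gives (i).

To prove (ii), take $k=\lambda+t\sqrt\lambda+t^2/2$. Bernstein's inequality gives $\mathbb P(C_{\sigma^*}>k)\le e^{-t^2/2}$. The hypothesis implies $\sqrt\Lambda\ge3t/\gamma$, and so

$$\lambda+\frac2\gamma(k-\lambda)\le\Big(\sqrt\lambda+\frac t\gamma\Big)^2\le\Big(\sqrt\Lambda-\frac{2t}\gamma\Big)^2\le\Lambda-\frac{8t^2}{\gamma^2}.$$

Let $j$ attain the maximum in (4.1). Keeping the first $j$ terms of $T(k)$ and using (4.4), we find

$$T(k)\ge j\,e^{-(\Lambda-8t^2/\gamma^2)\psi(r_j)}=e^{8t^2\psi(r_j)/\gamma^2}\ge e^{4t^2}.$$

The right side of (4.3) is thus at most $ge^{-t^2/2}+2\sqrt g\,e^{-2t^2}\le2ge^{-t^2/2}$. ∎

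## 5 A sufficient condition for a single run to return Gibbs

Now let $X_1,\dots,X_N$ be consecutive states of one SCA run started from $\pi=\pi^{\rm SCA}_{\beta,q}$. The histogram has the same limit as before. Its early peaks, however, come from updates in which no spin flips. Recall $S$ from (2.2), and let

$$L_k=\Big(\sum_\sigma\pi(\sigma)S(\sigma)^{k-1}\Big)^{-1},\qquad\nu_k=L_k\,\pi S^{k-1}.$$

Setting $\tau=\sigma$ in (2.1) shows that

$$\nu_2=\pi^{\rm G}_\beta,\qquad\nu_k\propto\pi^{\rm G}_\beta\cdot\big(\pi^{\rm G}_\beta/\pi^{\rm SCA}_{\beta,q}\big)^{k-2}.\tag{5.1}$$

Let $\theta$ be the largest modulus of a nontrivial eigenvalue of $P$, and let $t_{\rm rel}=1/(1-\theta)$.

**Proposition 5.1.** *Let $k\ge2$ and $2q\ge3\beta\bar K+\log(2k+2)$, and put $\rho=\exp(-\frac12n\delta e^{-\beta\bar K})$. Then $L_{k+1}/L_k\ge1/\rho$. Moreover, for $N\ge2k$,*

$$\|\mathcal L(\hat\sigma_N)-\nu_k\|_{\rm TV}\le c_k\Big(\sqrt{\frac{L_k}N}+\frac N{L_{k+1}}+t_{\rm rel}\,\rho\Big),$$

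*where $c_k$ depends only on $k$.*

**Remark 5.2.**

(i) By (5.1), the bias of SCA cancels on the step $k=2$ and is reversed on the later steps. The bias itself need not be small. For $J=0$, $h_x=1$ and fixed $\beta,q>0$, the two equilibria are product measures with different marginals, so their total variation distance tends to 1.

(ii) By [9, Theorem 2.2], if $r=\tanh q+\max_x\sum_y\tanh(\beta|J_{x,y}|/2)<1$, then $P$ contracts the Hamming transportation distance by the factor $r$. This implies $\theta\le r$ [14, Theorem 13.1]. So $t_{\rm rel}$ is bounded when $q$ is fixed and $\beta\bar K$ is small enough.

*Proof of Proposition 5.1.* Write $\kappa=\beta\bar K$, so that $\delta e^{3\kappa}\le1/(2k+2)\le1/6$. We use $x\log2\le\log(1+x)\le x$ on $[0,1]$. By (2.2),

$$e^{-n\delta e^\kappa}\le S\le(1+\delta e^{-\kappa})^{-n}\le\rho.$$

This gives $L_{k+1}/L_k\ge1/\rho$. For the second assertion, we may assume $N\le L_{k+1}$ and $t_{\rm rel}\rho\le1$.

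First we bound the return probabilities. By (2.2),

$$\frac{P^2(\sigma,\sigma)}{S(\sigma)}=\sum_IS(\sigma^I)\prod_{x\in I}\delta^2\phi_x(\sigma)\phi_x(\sigma^I)\le\Big(\frac{1+\delta^2e^{2\kappa}}{1+\delta e^{-\kappa}}\Big)^n\le\rho.$$

The first inequality of (3.6), at index 1, gives $\pi\le(1+e^{-2\kappa})^{-n}$. Hence

$$\frac{N\pi(\sigma)}{S(\sigma)}\le\exp\big((k+1)n\delta e^\kappa-ne^{-2\kappa}\log2\big)\le e^{-ne^{-2\kappa}/6}\le\rho.$$

By reversibility and the spectral theorem, $P^s(\sigma,\sigma)\le\pi(\sigma)+\theta^{s-2}P^2(\sigma,\sigma)$ for $s\ge2$. Therefore

$$\sum_{s=1}^NP^s(\sigma,\sigma)\le(1+\zeta)S(\sigma),\qquad\zeta=2t_{\rm rel}\rho.\tag{5.2}$$

Next we count coincidences. Let $W_k=\sum_\sigma\binom{C_\sigma}k$. For $1\le i\le N-k+1$, let $\xi_i$ be the indicator of $X_i=\dots=X_{i+k-1}$. For $A\subset\Omega$, let $Z(A)=\sum_i\xi_i\mathbf 1_{\{X_i\in A\}}$. Then

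$$Z(\Omega)\le W_k,\qquad\mathbb E[Z(A)]=w\,\nu_k(A),\qquad w=\frac{N-k+1}{L_k}\ge\frac N{2L_k}.$$

Summing over the first time in a tuple and over the successive gaps, we get from (5.2)

$$\mathbb E[W_k]\le(1+\zeta)^{k-1}w,\qquad\mathbb E[W_{k+1}]\le(1+\zeta)^k\frac N{L_{k+1}}.\tag{5.3}$$

If $1\le s<k$, then $\xi_i\xi_{i+s}=1$ forces $X_i=\dots=X_{i+k}$, so $\mathbb E[\xi_i\xi_{i+s}]\le\rho/L_k$. If $s\ge k$, then, with $f=S^{k-1}$,

$${\rm Cov}(\xi_i,\xi_{i+s})=\langle f,P^{s-k+1}f\rangle_\pi-\pi(f)^2\le\theta^{s-k+1}\pi(f^2)\le\theta^{s-k+1}\frac\rho{L_k}.$$

Consequently,

$${\rm Var}\,Z(\Omega)\le w\big(1+2\rho(k+t_{\rm rel})\big)\le(2k+3)w.\tag{5.4}$$

Finally, if $W_{k+1}=0<W_k$, the winner is uniform among the $W_k$ configurations of count $k$. At least $Z(A)$ of these lie in $A$. Thus

$$\mathbb P(\hat\sigma_N\in A)\ge\mathbb E\Big[\frac{Z(A)}{W_k\vee w}\Big]-\mathbb E[W_{k+1}]\ge\nu_k(A)-\frac{\mathbb E[(W_k-w)_+]}w-\mathbb E[W_{k+1}].$$

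Since $(W_k-w)_+\le W_k-Z(\Omega)+|Z(\Omega)-w|$, the bounds (5.3) and (5.4) give, for every $A$,

$$\nu_k(A)-\mathbb P(\hat\sigma_N\in A)\le(1+\zeta)^{k-1}-1+\sqrt{\frac{2k+3}w}+(1+\zeta)^k\frac N{L_{k+1}}.$$

As $\zeta\le2$, the proposition follows. ∎

## 6 Concluding remark

For large systems, the preceding sections give the following. We write $a\ll b$ for $a/b\to0$.

**Theorem 6.1.** *Consider a sequence of Hamiltonians and parameters with $n\to\infty$. In (a) and (b), the samples are independent with law $\mu=\pi^{\rm SCA}_{\beta,q}$ or $\mu=\pi^{\rm G}_\beta$.*

(a) *Suppose $\beta R_H=O(n)$, and fix $k\ge2$. Then $N_{k+1}/N_k\ge e^{cn}$ for some $c>0$. If $N_k\ll N\ll N_{k+1}$, then*

$$\|\mathcal L(\hat\sigma_N)-\mu^{(k)}\|_{\rm TV}\to0.$$

*If $N/N_k\to s\in(0,\infty)$, the same holds with $\mu^{(k)}$ replaced by $e^{-s^k}\mu^{(k-1)}+(1-e^{-s^k})\mu^{(k)}$.*

(b) *Suppose $\gamma^2\Lambda\gg\log(2g)$, and fix $\eta\in(0,1)$. The probability that the winner is a highest peak tends to 1 if $N\ge(1+\eta)\Lambda/\mu_1$, and to 0 if $N\le(1-\eta)\Lambda/\mu_1$.*

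*For $\mu=\pi^{\rm G}_\beta$ with fixed $\beta>0$, the hypothesis holds whenever the couplings and fields are integers, $\bar K$ is bounded and there are $n^{o(1)}$ ground states. In that case $c\log n\le\Lambda\le Cn$ for some constants $c,C>0$.*

(c) *Suppose that $q$ is bounded, $2q\ge3\beta\bar K+\log6$ and $t_{\rm rel}=e^{o(n)}$. Then $L_3/L_2\ge e^{cn}$ for some $c>0$. For a single stationary run of length $L_2\ll N\ll L_3$,*

$$\|\mathcal L(\hat\sigma_N)-\pi^{\rm G}_\beta\|_{\rm TV}\to0.$$

*Proof.* In (a), Proposition 3.3 gives the separation of the $N_k$, as well as $N\to\infty$ and $\lambda\to0$. Apply (3.2) with $k$ in the first case. In the second, apply it with $k-1$ and use (2.3).

For (b), take $t=\gamma|\sqrt\lambda-\sqrt\Lambda|/3$ in Proposition 4.1. In the integer case, $\gamma\ge1-e^{-\beta}$, and (4.4) gives $\Lambda\le2n/\gamma^2$. The $n$ neighbours of $\sigma^*$ show that $r_{n+1}\ge e^{-2\beta\bar K}$. Hence $\Lambda\ge\log(n+1)/(2\beta\bar K)$ as soon as $g\le n$.

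Part (c) is Proposition 5.1 with $k=2$. ∎

The main message is that taking the peak of a histogram is itself a cooling method, with the schedule $\beta,2\beta,3\beta,\dots$. It passes through phase transitions that the individual runs never see. For example, for the square-lattice ferromagnet sampled from Gibbs at $\beta=\beta_c/2$, the winner is asymptotically a *critical* Ising configuration throughout $N_2\ll N\ll N_3$. Part (a) also covers the Sherrington–Kirkpatrick model, where $\bar K$ diverges but $R_H=O(n)$ with high probability.

This cooling is compatible with both properties established in [11]. The runs stay at the original temperature, so they keep their number of spin-flips. Also, $\mu^{(k)}$ orders the configurations exactly as $\mu$ does, so it preserves the order of the energy levels with the same error.

The price is the number of runs. For an order-preservation error $\varepsilon$, the temperature bound in [11] is $e^{2\beta\bar K}\le\varepsilon\sqrt v/(2\bar K)$, where $v=\sum_{\{x,y\}}J_{x,y}^2+\sum_xh_x^2\le n\bar K^2$. Under this bound, (3.6) gives

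$$\mu_1\le\Big(1+\frac2{\varepsilon\sqrt n}\Big)^{-n}\le4^{-\sqrt n/\varepsilon}.$$

So, for every Hamiltonian in that regime, a given ground state wins with probability at most $N\,4^{-\sqrt n/\varepsilon}$. When there is a unique highest peak, it first appears in the sample after about $1/\mu_1$ runs. In the setting of (b), recognizing it by frequency alone costs the further factor $(1+o(1))\Lambda$.
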